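# The Fermat rule for continuous objectives of finitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Clarke coderivatives of continuous mappings from closed subsets of $R^n$ into a Banach space $Y$. We prove that a closed convex cone $T\subset R^n\times Y$ is a Clarke tangent cone to the graph of such a mapping if and only if $T$ is separable and either $\dim\operatorname{span}T\le n$ or the polar of its projection to $R^n$ contains a three-dimensional half-space. We then find all pairs $(n,C)$, with $C$ an ordering cone, for which the exact Fermat rule holds at the local Pareto solutions of all such mappings. For separable $Y$, the rule holds if and only if $C$ is dually compact, or $n\le2$ and the closure of $C-C$ has codimension at least $n$. In separable Asplund spaces the answer is the same for the limiting coderivative.

**Key words.** Clarke tangent cone – Coderivative – Pareto solution – Dually compact cone – Triod

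## 1. Introduction

This paper concerns the vector optimization problem

$$C-\min_{x\in\Omega}f(x).\tag{1.1}$$

Throughout, $Y$ is a real Banach space and $C\subset Y$ is a closed convex pointed cone other than $\{0\}$, with dual cone $C^+$. By an *objective of $n$ variables* we mean a continuous mapping $f:\Omega\to Y$ on a closed set $\Omega\subset R^n$. We identify it with the closed multifunction whose value is $\{f(x)\}$ on $\Omega$ and $\emptyset$ elsewhere. A point $\bar x\in\Omega$ is a local Pareto solution of (1.1) if $f(x)-f(\bar x)\notin -C\setminus\{0\}$ for all $x\in\Omega$ near $\bar x$. The *exact Fermat rule* at $\bar x$ is the assertion

$$0\in D_c^*f(\bar x)(c^*)\quad\text{for some }c^*\in C^+\text{ with }\|c^*\|=1,\tag{1.2}$$

where $D_c^*$ is the Clarke coderivative.

Zheng and Ng [12] proved a fuzzy form of (1.2) for all closed multifunctions between Banach spaces. They obtained the exact form under compactness assumptions on the cone or the graph, notably when $C$ is dually compact and the spaces are Asplund. The later exact rules known to us (see [2, 9, 13]) also rest on assumptions of this kind. That some assumption is needed is shown by [12, Example 3.1]. There $C$ is a ray, and the objective is single-valued and continuous on a compact set, but it depends on infinitely many variables.

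We ask how many variables such an example needs. The answer is three. More generally, we determine for each $n$ the cones for which the rule holds.

For this we have to know which multifunctions are Clarke coderivatives of objectives of $n$ variables. Equivalently, we have to know which cones $T$ are Clarke tangent cones to their graphs. Rockafellar [11] showed that the Clarke tangent cone to a finite-dimensional Lipschitzian manifold is a subspace whose dimension does not exceed that of the manifold; see [9] for infinite-dimensional versions. We know of no corresponding description without the Lipschitz property. Section 3 gives a complete one: $T$ occurs if and only if it is separable and

(a) $\dim\operatorname{span}T\le n$, or

(b) the polar of the projection of $T$ to $R^n$ contains a three-dimensional half-space.

The polar in (b) is $D_c^*f(\bar x)(0)$. Thus Rockafellar's dimension bound survives for continuous mappings of one or two variables, while with three variables $T$ can be infinite dimensional. A topological analogue is Keldysh's theorem [7] that open mappings of the three-dimensional cube can raise dimension. That theorem gives no first-order information, and we do not use it.

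In Section 4 we classify the pairs $(n,C)$ for which (1.2) always holds, in an arbitrary Banach space $Y$. Section 5 treats the limiting coderivative in separable Asplund spaces. As in [12, Example 3.1], the domain $\Omega$ is part of the data. We do not classify the smaller family of objectives defined on a full neighborhood of $\bar x$.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and give products the sum norm. The projection $R^n\times Y\to R^n$ is denoted by $\pi$, and relative interior by $\operatorname{ri}$.

Let $A$ be a closed subset of a Banach space and $a\in A$. A vector $v$ belongs to the Clarke tangent cone $T_c(A,a)$ if

$$d(a_j+t_jv,A)=o(t_j)\quad\text{whenever }A\ni a_j\to a\text{ and }t_j\downarrow0.$$

This is a closed convex cone, and its polar is the Clarke normal cone $N_c(A,a)$ (cf. [4]). For an objective $f$, put $T_f(\bar x):=T_c(\operatorname{Gr}f,(\bar x,f(\bar x)))$. The Clarke coderivative of [12] is

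$$D_c^*f(\bar x)(y^*)=\{x^*\in R^n:\ \langle x^*,h\rangle\le\langle y^*,v\rangle\ \text{ for all }(h,v)\in T_f(\bar x)\}.\tag{2.1}$$

So $D_c^*f(\bar x)$ and $T_f(\bar x)$ determine each other, and $D_c^*f(\bar x)(0)=(\pi T_f(\bar x))^\circ$.

The graph of an objective is closed and locally compact. Conversely, a compact subset of $R^n\times Y$ on which $\pi$ is injective is the graph of an objective.

A *$k$-dimensional half-space* is a set $Ra_1+\dots+Ra_{k-1}+R_+a_k$ with $a_1,\dots,a_k$ linearly independent. A *triod* is a union of three arcs that have a common endpoint and are otherwise disjoint. A line contains no triod. For the plane we use the following theorem.

**Proposition 2.1** (Moore [8]). *Every family of pairwise disjoint triods in $R^2$ is countable.*

Our first lemma turns tangent vectors into curves. It is proved by Euler polygons, as in viability theory (cf. [1]).

**Lemma 2.1.** *Let $A$ be a closed locally compact subset of a Banach space and $a\in A$. Let $T_0\subset T_c(A,a)$ be a convex cone whose span $F\ne\{0\}$ is finite dimensional. Let $P$ be a bounded linear projection onto $F$, and let $w\in\operatorname{ri}T_0$. Then there is $r>0$ such that, for every $z\in A$ with $\|z-a\|\le r$, some continuous $\zeta:[0,r]\to A$ satisfies*

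$$\zeta(0)=z\quad\text{and}\quad P\zeta(s)=Pz+sw\ \text{ for all }s\in[0,r].$$

*Proof.* Take $\eta>0$ with $D:=\{v\in F:\|v-w\|\le\eta\}\subset T_0$, and put $\varepsilon:=\eta/\|P\|$. Since $D$ is compact, there is $\rho>0$ such that $A_0:=\{z\in A:\|z-a\|\le\rho\}$ is compact and

$$d(z+tv,A)<\varepsilon t\quad\text{for all }z\in A_0,\ v\in D,\ 0<t\le\rho.$$

Let $M:=\|w\|+\eta+\varepsilon$ and $r:=\rho/(1+M)$. Fix $z$ and a positive integer $N$, and put $t:=r/N$ and $z_0:=z$.

Suppose that $i<N$ and that $z_i\in A$ satisfies $\|z_i-z\|\le iMt$ and $\|e_i\|\le\eta t$, where $e_i:=Pz_i-Pz-itw$. Then $z_i\in A_0$ and $v_i:=w-e_i/t\in D$. Choose $z_{i+1}\in A$ with $\|z_{i+1}-z_i-tv_i\|\le\varepsilon t$. Then $\|z_{i+1}-z_i\|\le Mt$, and $e_{i+1}=P(z_{i+1}-z_i-tv_i)$ has norm at most $\eta t$. So the construction continues up to $i=N$.

The polygons with vertices $z_i$ at the times $it$ are $M$-Lipschitz and lie in the closed convex hull of $A_0$, which is compact. By the Arzelà–Ascoli theorem a subsequence converges uniformly as $N\to\infty$. Its limit is the required curve. □

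The next lemma is the main construction. It uses the delayed, nonanticipating responses familiar from differential games (cf. [5]), and the fact that a finite tree in general position in $R^3$ does not cross itself.

**Lemma 2.2.** *Let $Q$ be a nonempty compact convex subset of a Banach space $Z$. There is a compact set $K\subset[0,1]\times R^2\times Z$, containing $0$, with the following properties.*

(i) *If $(s,p,z)\in K$, then $|p|\le s$ and $z\in sQ$.*

(ii) *If $(s,p,z)\in K$ and $(s,p,\tilde z)\in K$, then $z=\tilde z$.*

(iii) *If $(s,p,z)\in K$, $q\in Q$ and $0\le t\le1-s$, then $(s+t,p',z+tq)\in K$ for some $p'$ with $|p'-p|\le t$.*

*Proof.* Let $d:=\operatorname{diam}Q$. Choose finite sets $Q_j\subset Q$ $(j\ge0)$ such that $Q_0$ is a singleton and every point of $Q$ is within $2^{-j}d$ of $Q_j$. Call the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$ the *$j$-intervals*. Let $\mathcal A_j$ be the finite set of continuous paths $\gamma:[0,1]\to Z$ with $\gamma(0)=0$ that are affine, with slope in $Q_j$, on each $j$-interval.

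*Step 1: following a path with a delay.* Let $\gamma\in\mathcal A_{j+1}$, and let $\alpha_i\in Q$ be its mean slope on the $i$-th $j$-interval. Define $\Lambda_j\gamma\in\mathcal A_j$ through its slopes $\beta_i$: the slope $\beta_1$ is a fixed element of $Q_j$, and $\beta_{i+1}$ is a point of $Q_j$ nearest to $\alpha_i$, chosen by a fixed rule. Then the restriction of $\Lambda_j\gamma$ to $[0,s]$ depends only on the restriction of $\gamma$ to $[0,s]$.

At the time $l2^{-j}$, $l\ge1$, the difference $\Lambda_j\gamma-\gamma$ equals

$$2^{-j}\Big[(\beta_1-\alpha_l)+\sum_{i<l}(\beta_{i+1}-\alpha_i)\Big],$$

which has norm at most $2d\,2^{-j}$. Within a $j$-interval it varies by at most $d\,2^{-j}$. Hence

$$\|\Lambda_j\gamma(s)-\gamma(s)\|\le3d\,2^{-j}\quad\text{for all }s\in[0,1].\tag{2.2}$$

*Step 2: placing the paths in the plane.* We assign to each $\gamma\in\mathcal A_j$ a path $p_j[\gamma]:[0,1]\to R^2$ that starts at $0$, is affine on the $j$-intervals and is $(1-2^{-j})$-Lipschitz. We require that, for all $\gamma,\gamma'\in\mathcal A_j$ and all $s$,

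$$p_j[\gamma](s)=p_j[\gamma'](s)\iff\gamma=\gamma'\text{ on }[0,s].\tag{2.3}$$

Start with $p_0:=0$. Given $p_j$, put

$$K_j:=\{(s,p_j[\gamma](s),\gamma(s)):\ \gamma\in\mathcal A_j,\ 0\le s\le1\}.$$

This set is compact, and by (2.3) its third coordinate is a function of the first two. That function is therefore uniformly continuous, so there is $\delta_j>0$ such that

$$(s,p,z),(s,p',z')\in K_j,\quad|p-p'|\le\delta_j\ \Longrightarrow\ \|z-z'\|\le2^{-j}.\tag{2.4}$$

Put $\varepsilon_j:=2^{-2j-3}\min\{1,\delta_0,\dots,\delta_j\}$ and $s_l:=l2^{-j-1}$.

A *node of depth $l$* is the restriction to $[0,s_l]$ of a path $\gamma\in\mathcal A_{j+1}$. Its *parent* is the restriction to $[0,s_{l-1}]$. Its *target* is the point $p_j[\Lambda_j\gamma](s_l)$, which depends only on the node, by Step 1 and (2.3).

Place the node of depth $0$ at the origin. Place the other nodes in $R^2$ one at a time, in order of depth, each within $\varepsilon_j$ of its target. We impose two conditions on any two distinct nodes of equal depth. First, their positions differ. Second, if their parents are distinct, then the difference of their positions is not parallel to the difference of the positions of their parents. At each placement these conditions exclude only finitely many points and lines, so they can be met.

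For $\gamma\in\mathcal A_{j+1}$, let $p_{j+1}[\gamma]$ interpolate affinely the positions of the nodes of $\gamma$. Then

$$|p_{j+1}[\gamma](s)-p_j[\Lambda_j\gamma](s)|\le\varepsilon_j\quad\text{for all }s,\tag{2.5}$$

and the Lipschitz constant increases by at most $2^{j+2}\varepsilon_j\le2^{-j-1}$.

To check (2.3) for $j+1$, let $s_{l-1}<s\le s_l$. If $\gamma=\gamma'$ on $[0,s]$, the two paths have the same nodes up to depth $l$, so their images agree at $s$. Otherwise their nodes of depth $l$ differ, and

$$p_{j+1}[\gamma](s)-p_{j+1}[\gamma'](s)=(1-\lambda)u'+\lambda u,\qquad0<\lambda\le1.$$

Here $u\ne0$, and $u'$ is either zero or linearly independent of $u$. So the difference is not zero.

*Step 3: the limit.* Let $K$ be the set of cluster points of sequences $(k_j)$ with $k_j\in K_j$. Every $K_j$ contains $0$ and lies in the compact set $\{(s,p,z):|p|\le s\le1,\ z\in sQ\}$. Hence $K$ is compact, contains $0$ and satisfies (i).

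Fix $j$. Iterating (2.2) and (2.5), we see that for every $i>j$ and $(s,p,z)\in K_i$ there is $(s,p',z')\in K_j$ with

$$|p-p'|\le\sum_{l\ge j}\varepsilon_l\le\delta_j/2,\qquad\|z-z'\|\le6d\,2^{-j}.$$

As $K_j$ is compact, the same holds for every point of $K$. If $(s,p,z),(s,p,\tilde z)\in K$, then (2.4) gives $\|z-\tilde z\|\le(12d+1)2^{-j}$. Since $j$ is arbitrary, (ii) follows.

For (iii), let $(\sigma_j,p_j[\gamma_j](\sigma_j),\gamma_j(\sigma_j))\to(s,p,z)$ along a subsequence. Choose $q_j\in Q_j$ with $q_j\to q$. Let $\gamma_j'\in\mathcal A_j$ agree with $\gamma_j$ up to the least multiple of $2^{-j}$ that is at least $\sigma_j$, and have slope $q_j$ afterwards. Put $\sigma_j':=\min\{\sigma_j+t,1\}$. Along the subsequence, $\sigma_j'\to s+t$ and $\gamma_j'(\sigma_j')\to z+tq$. By (2.3) and the Lipschitz bound,

$$|p_j[\gamma_j'](\sigma_j')-p_j[\gamma_j](\sigma_j)|\le t.$$

Any cluster point $p'$ of $p_j[\gamma_j'](\sigma_j')$ along the subsequence is as required. □

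Following [12], $C$ is called *dually compact* if there is a compact set $Q\subset Y$ with $\|c^*\|\le\max_{y\in Q}\langle c^*,y\rangle$ for all $c^*\in C^+$. The last lemma is a standard category argument (cf. [3] and [12, Example 3.1]).

**Lemma 2.3.** *Suppose that $C$ is not dually compact, and let $Q=-Q$ be a nonempty compact convex subset of $Y$. Then there is $e\in Y$ such that $y+\lambda e\notin-C$ for all $y\in\operatorname{span}Q$ and $\lambda>0$.*

*Proof.* Any $e$ with $-e\notin\operatorname{span}Q+C$ will do. If there is none, then $Y$ is the union of the closed sets $m(Q+C)$, $m=1,2,\dots$. By Baire's theorem $Q+C$ contains a closed ball, with center $y_0$ and radius $r>0$, say. For $c^*\in C^+$ we get $\langle c^*,y_0\rangle-r\|c^*\|\ge\min_Qc^*$. So the compact set $(y_0-Q)/r$ shows that $C$ is dually compact, a contradiction. □

## 3. Clarke coderivatives of continuous mappings

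For a closed convex cone $T\subset R^n\times Y$ we consider the two conditions

(a) $\dim\operatorname{span}T\le n$;

(b) $(\pi T)^\circ$ contains a three-dimensional half-space.

**Theorem 3.1.** *Let $f:\Omega\to Y$ be an objective of $n$ variables and $\bar x\in\Omega$. Then $T:=T_f(\bar x)$ is separable and satisfies (a) or (b). In particular, (a) holds if $n\le2$.*

*Proof.* Put $A:=\operatorname{Gr}f$ and $a:=(\bar x,f(\bar x))$. The cone $T$ lies in the closed span of the separable set $A-a$, so it is separable.

Suppose that (a) and (b) both fail. Let $H:=\operatorname{span}\pi T$ and $m:=\dim H^\perp$. Since $H^\perp\subset(\pi T)^\circ$, we have $m\le2$. If $\pi T\ne H$, then $(\pi T)^\circ$ also contains a nonzero vector of $H$. Hence $\pi T=H$ when $m=2$.

Choose a finitely generated convex cone $T_0\subset T$ whose span $F$ satisfies $\dim F\ge n+1$ and $\pi F=H$. If $m=2$, choose it so that also $\pi T_0=H$. Take $w\in\operatorname{ri}T_0$, with $\pi w=0$ if $m=2$. This is possible because $\pi(\operatorname{ri}T_0)=\operatorname{ri}(\pi T_0)$. Put

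$$F_1:=(F\cap\ker\pi)+Rw,\qquad L:=H^\perp+R\,\pi w,\qquad k:=\dim L.$$

We have $\dim(F\cap\ker\pi)\ge m+1$. Whether or not $\pi w=0$, it follows that

$$k\le2\quad\text{and}\quad\dim F_1\ge k+1.\tag{3.1}$$

Let $\Pi$ be the orthogonal projection of $R^n$ onto $H$. Let $P_0$ be a bounded projection of $R^n\times Y$ onto $F$, and let $J:H\to F$ be a linear right inverse of $\pi$. Then $P:=P_0+J(\Pi\pi-\pi P_0)$ is a bounded projection onto $F$ with $\pi P=\Pi\pi$. Consequently $\pi$ maps the set

$$A_1:=\{z\in A:\ P(z-a)\in F_1\}$$

continuously and injectively into the $k$-dimensional affine space $\bar x+L$.

The set $O:=F_1\cap\operatorname{ri}T_0$ is a nonempty open convex cone in $F_1$. A curve given by Lemma 2.1 for a direction in $O$ stays in $A_1$ if it starts there. We apply (3.1) in each of the three cases.

If $k=0$, take a nonzero direction in $O$. We obtain an arc in $A_1$, which cannot be mapped injectively into a point.

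If $k=1$, take linearly independent $w_1,w_2\in O$. The curves starting at $a$ with directions $w_1$, $w_2$ and $w_1+w_2$ form a triod in $A_1$, because $P$ maps them injectively onto segments that meet only at $Pa$. Its image under $\pi$ is a triod in a line, which is impossible.

If $k=2$, take linearly independent $w_0,w_1,w_2\in O$. Let $\zeta$ be a curve starting at $a$ with direction $w_0$. For each sufficiently small $\sigma\ge0$, the curves starting at $\zeta(\sigma)$ with directions $w_1$, $w_2$ and $w_1+w_2$ form a triod in $A_1$. The projection $P$ maps this triod into the plane $Pa+\sigma w_0+\operatorname{span}\{w_1,w_2\}$, and these planes are pairwise disjoint. So $\bar x+L$ contains uncountably many pairwise disjoint triods, contrary to Proposition 2.1. □

There are no other restrictions on the tangent cone.

**Theorem 3.2.** *Let $T\subset R^n\times Y$ be a separable closed convex cone that satisfies (a) or (b). Then there is an objective $f$ of $n$ variables, with compact domain containing $0$, such that $f(0)=0$ and $T_f(0)=T$.*

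*Proof.* Suppose first that (a) holds. Put $F:=\operatorname{span}T$ and $H:=\pi F$. Since $\dim(F\cap\ker\pi)\le\dim H^\perp$, there is a linear map $B:F\to H^\perp$ that is injective on $F\cap\ker\pi$. On the compact set $K:=\{z\in T:\|z\|\le1\}$ define

$$\Theta(z):=z+(|Bz|\,Bz,\,0).$$

The point $\pi\Theta(z)$ determines $\pi z$ and $Bz$, and hence $z$. So $\Theta(K)$ is the graph of an objective $f$, and $\Theta$ is a homeomorphism onto it.

If $v\in T$, $K\ni z_j\to0$ and $t_j\downarrow0$, then $z_j+t_jv\in K$ for large $j$, and $\Theta(z_j+t_jv)-\Theta(z_j)=t_jv+o(t_j)$. Thus $T\subset T_f(0)$. Conversely, every $v\in T_f(0)$ is a limit of vectors $\Theta(z_j)/t_j$ with $K\ni z_j\to0$. Since $\Theta(z)=z+O(\|z\|^2)$, we get $z_j/t_j\to v$, and so $v\in T$.

Now suppose that (b) holds. There are linearly independent $a_1,a_2,a_3\in R^n$ such that $a_1,a_2\perp\pi T$ and $\tau(v):=\langle a_3,\pi v\rangle\ge0$ for all $v\in T$. Choose $b_1,b_2,b_3\in R^n$ biorthogonal to them. We define a set $D\subset T$, and a mapping $\varphi$ on $\{(s,p)\in R\times R^2:|p|\le s\le1\}$, according to two cases.

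*Case 1: $\tau$ does not vanish identically on $T$.* Put $D:=\{v\in T:\tau(v)=1\}$ and

$$\varphi(s,p):=sp_1b_1+sp_2b_2.$$

*Case 2: $\tau=0$ on $T$.* Put $D:=T$, $\varphi(0,0):=0$ and, for $s>0$,

$$\varphi(s,p):=s^2\big(\cos(\log s+p_1)\,b_1+\sin(\log s+p_1)\,b_2+p_2b_3\big).$$

In both cases $R_+D$ is dense in $T$. Also $\varphi$ is continuous and its derivative is $O(s)$, so for some constant $M$,

$$|\varphi(s',p')-\varphi(s,p)|\le M\max\{s,s'\}\,(|s'-s|+|p'-p|).\tag{3.2}$$

Take $v_0\in D$, a dense sequence $(v_k)_{k\ge1}$ in $D$, and numbers $r_k\in(0,1]$ with $\sum_kr_k\|v_k-v_0\|<\infty$. Let $Z$ be the space of real sequences $u=(u_k)_{k\ge1}$ with finite norm $\sum_k2^{-k}|u_k|$. The set

$$Q:=\Big\{u:\ u_k\ge0\text{ for all }k,\ \sum_ku_k\le1\Big\}$$

is compact and convex in $Z$. Let $K$ be given by Lemma 2.2. For $(s,p,u)\in K$ define

$$g(s,u):=sv_0+\sum_{k\ge1}\min\{u_k,r_k\}(v_k-v_0),\qquad\Theta(s,p,u):=g(s,u)+(\varphi(s,p),0).$$

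The series converges uniformly, so $\Theta$ is continuous. Since $\sum_ku_k\le s$, we have $g(s,u)\in T$. In Case 1, moreover, $\tau(g(s,u))=s$.

The three numbers $\langle a_i,\pi\Theta(s,p,u)\rangle$ are $(sp_1,sp_2,s)$ in Case 1. In Case 2 they are the coefficients of $b_1,b_2,b_3$ in $\varphi(s,p)$. As $|p|\le s\le1$, they determine $(s,p)$ in either case. By Lemma 2.2(ii) they then determine $u$. Hence $\Theta(K)$ is the graph of an objective $f$ with $f(0)=0$, and $\Theta$ is a homeomorphism onto it.

We show that $T\subset T_f(0)$. Fix $k\ge1$, and let $\Theta(s_j,p^j,u^j)\to0$ and $t_j\downarrow0$. Then $s_j\to0$, so $u_k^j+t_j\le s_j+t_j\le r_k$ for large $j$. Apply Lemma 2.2(iii) with $t=t_j$ and with $q$ the $k$-th unit sequence. On passing to the new point of $K$, the value of $g$ increases by exactly $t_jv_k$. By (3.2), the value of $\varphi$ changes by $o(t_j)$. Thus $v_k\in T_f(0)$. Since $T_f(0)$ is a closed cone, it contains $T$.

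Conversely, let $v\in T_f(0)$, and take $t_j$ with $\tfrac12\log t_j$ equal to $-j$ times a straight angle, so that $\exp(\tfrac{\mathrm i}{2}\log t_j)=(-1)^j$. There are points $(s_j,p^j,u^j)\in K$ with $\Theta(s_j,p^j,u^j)/t_j\to v$, and $s_j\to0$. Since $g$ takes values in $T$ and $\varphi=O(s^2)$, it suffices to show that $s_j^2/t_j\to0$.

In Case 1 this follows from $s_j/t_j\to\tau(v)$. In Case 2, the complex numbers

$$\frac{s_j^2}{t_j}\exp\big(\mathrm i(\log s_j+p_1^j)\big)$$

converge to $\omega:=\langle a_1,\pi v\rangle+\mathrm i\langle a_2,\pi v\rangle$. If $\omega\ne0$, then $\log s_j=\frac12\log|\omega|+\frac12\log t_j+o(1)$, while $p_1^j\to0$. So these numbers equal $(-1)^j|\omega|\exp(\frac{\mathrm i}{2}\log|\omega|)+o(1)$ and do not converge. Therefore $\omega=0$, as required. □

**Example 3.1.** Let $n=3$, and let $Y$ be separable with $\dim Y\ge3$. The cone $R_+\times\{0\}\times\{0\}\times Y$ is a Clarke tangent cone to the graph of an objective. The subspace $R\times\{0\}\times\{0\}\times Y$ is not.

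**Corollary 3.1.** *Let $Y$ be separable, $n\ge3$, and let $W\subset Y^*$ be any weak\*-closed convex cone. There is an objective $f$ of $n$ variables such that $D_c^*f(0)(y^*)=R^n$ for $y^*\in W$ and $D_c^*f(0)(y^*)=\emptyset$ for $y^*\notin W$.*

*Proof.* Apply Theorem 3.2 to $T:=\{0\}\times\{v:\langle y^*,v\rangle\ge0\text{ for all }y^*\in W\}$, and use (2.1) and the bipolar theorem. □

## 4. Fermat rules in Banach spaces

**Definition 4.1.** Let $\mu(C)$ be the least cardinality of a set $S\subset Y$ on which no nonzero element of $C^+$ vanishes identically. Put $\nu(1):=1$, $\nu(2):=2$, and $\nu(n):=\aleph_0$ for $n\ge3$.

**Theorem 4.1.** *Let $Y$ be a Banach space and $n\ge1$.*

(i) *The rule (1.2) holds at every local Pareto solution of every objective of $n$ variables if and only if $C$ is dually compact or $\mu(C)>\nu(n)$.*

(ii) *It holds at every local Pareto solution of every locally Lipschitz objective of $n$ variables if and only if $C$ is dually compact or $\mu(C)>n$.*

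*Proof.* *Sufficiency of dual compactness.* This part is known in substance (cf. [6, 9, 12]). We include the argument because no closedness of the normal cone is assumed here.

Let $\bar x$ be a local Pareto solution and $\bar z:=(\bar x,f(\bar x))$. Let $G$ be a compact neighborhood of $\bar z$ in $\operatorname{Gr}f$, contained in the unit ball about $\bar z$, such that $y-f(\bar x)\notin-C\setminus\{0\}$ for all $(x,y)\in G$. Fix $c_0\in C\setminus\{0\}$. Let $z_j=(x_j,y_j)$ minimize over $G$ the convex function

$$F_j(x,y):=d\big(y-f(\bar x)+c_0/j,\,-C\big)+\|(x,y)-\bar z\|^2.$$

Then $\|z_j-\bar z\|^2\le F_j(\bar z)\le\|c_0\|/j$. By the choice of $G$, the point $y_j-f(\bar x)+c_0/j$ lies outside $-C$. So every subgradient of $d(\cdot,-C)$ at that point is a unit vector of $C^+$.

The function $F_j$ is $3$-Lipschitz on the unit ball about $\bar z$. By exact penalization [4, Proposition 2.4.3], $0\in\partial F_j(z_j)+3\partial_cd_G(z_j)$ for large $j$. Hence there are unit vectors $c_j^*\in C^+$ such that the distance from $(0,-c_j^*)$ to $3\partial_cd_G(z_j)$ tends to $0$.

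Let $c^*\in C^+$ be a weak\* cluster point of $(c_j^*)$. By [4, Proposition 2.1.5],

$$(0,-c^*)\in3\partial_cd_G(\bar z)\subset N_c(\operatorname{Gr}f,\bar z).$$

A bounded weak\* convergent net converges uniformly on compact sets, so dual compactness gives $c^*\ne0$. Normalizing $c^*$, we obtain (1.2).

*Sufficiency of the conditions on $\mu(C)$.* By Theorem 3.1, the projection of $T_f(\bar x)$ to $Y$ lies in the closed span of a set $S$ of cardinality at most $\nu(n)$. If $\mu(C)>\nu(n)$, some unit vector $c^*\in C^+$ vanishes on $S$, and (1.2) follows from (2.1).

If $f$ is Lipschitz near $\bar x$ with constant $l$, then $\|v-v'\|\le l|h-h'|$ for all $(h,v),(h',v')\in T_f(\bar x)$. So $\pi$ is injective on $\operatorname{span}T_f(\bar x)$, and $S$ can be taken with at most $n$ elements.

*Necessity.* Assume that $C$ is not dually compact. Suppose first that $\mu(C)\le n$. Choose a linear map $L:R^n\to Y$ such that $L^*c^*\ne0$ for all $c^*\in C^+\setminus\{0\}$. Apply Lemma 2.3 to the image under $L$ of the unit ball, and put

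$$f(x):=Lx+|x|^2e\qquad(x\in R^n).$$

Then $f(x)\notin-C$ for $x\ne0$, so $0$ is a Pareto solution. But $D_c^*f(0)(c^*)=\{L^*c^*\}$, so (1.2) fails. This proves (ii), and also (i) for $n\le2$.

Finally, let $n\ge3$ and $\mu(C)\le\aleph_0$. Take a sequence $(y_k)$ on which no nonzero element of $C^+$ vanishes identically. After rescaling we may assume that $y_k\to0$. The closed convex hull $Q$ of the vectors $\pm y_k$ is then compact. Let $e$ be given by Lemma 2.3, and let $K$ be given by Lemma 2.2 with $Z=Y$. Regarding $R^3$ as a subspace of $R^n$, put

$$\Omega:=\{(s,sp):(s,p,z)\in K\},\qquad f(s,sp):=z+s^2e\quad\text{for }(s,p,z)\in K.$$

By Lemma 2.2(i) and (ii), $f$ is well defined and has compact graph, so it is an objective. We have $f(0)=0$, and $f(x)\notin-C$ for $x\in\Omega\setminus\{0\}$. Thus $0$ is a Pareto solution.

Let $q\in Q$. For the points in Lemma 2.2(iii),

$$|(s+t)p'-sp|\le t(2s+t),\qquad(s+t)^2-s^2=t(2s+t).$$

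Both quantities are $o(t)$ as $s,t\to0$. Hence $((1,0,\dots,0),q)\in T_f(0)$. If $c^*\in C^+$ and $0\in D_c^*f(0)(c^*)$, then $c^*\ge0$ on $Q=-Q$ by (2.1). So $c^*$ vanishes at every $y_k$, and $c^*=0$. □

*Remark.* When $\mu(C)>\nu(n)$, the proof gives (1.2) at every point, optimal or not. Thus, for a cone that is not dually compact, the exact rule in $n$ variables either holds at all points of all objectives or fails at some strict global Pareto solution.

For separable spaces the criterion is explicit. Let $\operatorname{codim}C$ denote the codimension of the closure of $C-C$ in $Y$.

**Corollary 4.1.** *Let $Y$ be separable. The rule (1.2) holds at every local Pareto solution of every objective of $n$ variables if and only if*

$$C\text{ is dually compact},\quad\text{or}\quad n\le2\ \text{ and }\ \operatorname{codim}C\ge n.\tag{4.1}$$

*For locally Lipschitz objectives the same is true with the restriction $n\le2$ deleted.*

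*Proof.* Clearly $\mu(C)\le\aleph_0$. By Theorem 4.1 it remains to show that $\mu(C)>n$ if and only if $\operatorname{codim}C\ge n$.

Let $(c_i)$ be dense in $C$, and put $c:=\sum_i2^{-i}c_i/(1+\|c_i\|)$. An element of $C^+$ that vanishes at $c$ vanishes on $C-C$. Adjoining to $c$ a basis of a complement of $\operatorname{cl}(C-C)$, we see that $\mu(C)\le1+\operatorname{codim}C$ when the codimension is finite.

Conversely, let $\operatorname{codim}C\ge n$. Then $(C-C)^\perp$ contains $n$ linearly independent functionals. Since $C$ is pointed and non-trivial, some element of $C^+$ lies outside $(C-C)^\perp$. So $C^+$ contains an $(n+1)$-dimensional half-space. Any $n$ vectors are annihilated by a nonzero functional in the span of this half-space, and that functional or its negative lies in $C^+$. Hence $\mu(C)>n$. □

**Example 4.1.** A dually compact cone has finite codimension, by [12, (3.8)]. So for a ray in an infinite-dimensional separable space, as in [12, Example 3.1], the exact rule holds for all objectives of $n$ variables precisely when $n\le2$. For locally Lipschitz objectives it holds for every $n$.

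The cone $C=\ell_2^+\times\{0\}$ in $\ell_2\times R^m$ is not dually compact and has codimension $m$. Here the rule holds for all objectives precisely when $n\le\min\{m,2\}$, and for all locally Lipschitz ones precisely when $n\le m$.

## 5. Asplund space setting

Let $N_F$ and $D_F^*$ denote the limiting Fréchet normal cone and the corresponding coderivative. In Asplund spaces, $N_F$ consists of the sequential weak\* limits of Fréchet normals at points converging to the given point, and $N_c$ is its weak\*-closed convex hull (cf. [10]). The Fermat rule with $D_F^*$ is therefore stronger than (1.2). In separable Asplund spaces it nevertheless holds for the same pairs $(n,C)$.

**Theorem 5.1.** *Let $Y$ be a separable Asplund space. Then (4.1) holds if and only if, at every local Pareto solution $\bar x$ of every objective $f$ of $n$ variables, there is $c^*\in C^+$ with $\|c^*\|=1$ and $0\in D_F^*f(\bar x)(c^*)$.*

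*Proof.* Condition (4.1) is necessary by Corollary 4.1, since $N_F\subset N_c$. If $C$ is dually compact, the rule is [12, Theorem 4.2(b)].

Let $n\le2$ and $\operatorname{codim}C\ge n$. As shown above, $C^+$ contains an $(n+1)$-dimensional half-space. So there is a bounded linear map $P:Y\to R^{n+1}$ such that $P^*$ is injective and $P^*\eta\in C^+$ whenever $\eta_{n+1}\ge0$. We may assume that $\bar x=0$ and $f(0)=0$. Put $g:=P\circ f$ and

$$\Gamma:=\{\eta\in R^{n+1}:\ (0,-\eta)\in N_F(\operatorname{Gr}g,0)\}.$$

If $(x^*,-\eta)$ is a Fréchet normal to $\operatorname{Gr}g$ at $(x,g(x))$, then $(x^*,-P^*\eta)$ is a Fréchet normal to $\operatorname{Gr}f$ at $(x,f(x))$. Since $f$ is continuous, $0\in D_F^*f(0)(P^*\eta)$ for every $\eta\in\Gamma$. It therefore suffices to find a nonzero $\eta\in\Gamma$ with $\eta_{n+1}\ge0$.

Suppose that there is none. As $\Gamma$ is a closed cone, there is $\varepsilon>0$ with

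$$\Gamma\subset\Gamma':=\{\eta:\ \eta_{n+1}\le-\varepsilon|\eta|\}.$$

The map $\psi(x):=|x|x$ is a continuously differentiable homeomorphism of $R^n$ with $\psi'(0)=0$. Thus $\tilde g:=g\circ\psi^{-1}$ is an objective on $\psi(\Omega)$.

If $(x^*,-\eta)$ is a Fréchet normal to $\operatorname{Gr}\tilde g$ at $(\psi(x),g(x))$, then $(\psi'(x)^*x^*,-\eta)$ is a Fréchet normal to $\operatorname{Gr}g$ at $(x,g(x))$. Passing to limits, we get $N_F(\operatorname{Gr}\tilde g,0)\subset R^n\times(-\Gamma')$. The set on the right is closed and convex, so it also contains $N_c(\operatorname{Gr}\tilde g,0)$. Taking polars,

$$T_{\tilde g}(0)\supset\{0\}\times\{v\in R^{n+1}:\ \langle\eta,v\rangle\ge0\text{ for all }\eta\in\Gamma'\}.$$

The last factor contains the ball of radius $\varepsilon$ about $(0,\dots,0,-1)$. Hence $\dim\operatorname{span}T_{\tilde g}(0)\ge n+1$. Since $n\le2$, this contradicts Theorem 3.1. □
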